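# Beyond Orthogonal Designs: The Computational Limit of k-FWER and FDP Control for Grouped Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepdown versions of group SLOPE target the k-familywise error rate (k-FWER) and the false discovery proportion (FDP), but their theory stops at orthogonal designs. We determine how much power these criteria leave to efficient procedures under Gaussian designs with polynomial sparsity and bounded signal-to-noise ratio. The result holds for every group size and every profile of effect sizes. The limit is given by a deterministic stepdown rule whose noise level falls as groups are discovered. A polynomial-time procedure controls either criterion in finite samples and attains this limit asymptotically. Conversely, with $m$ groups, polynomials of degree $m^c$ in the design cannot exceed it, the standard form of evidence for computational hardness. Once the group size reaches order $\log m$, discovered groups can no longer be cancelled from the response, and both bounds account exactly for what they leave behind. We also find when familywise control is as cheap as FDP control, and show that group SLOPE can miss an arbitrarily large share of the attainable discoveries.

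## 1 Introduction

Predictors often come in groups that are kept or dropped together. Group SLOPE [3, 4] selects such groups with control of the false discovery rate (FDR). Zhang et al. [1], extending [2], use the stepdown constants of Lehmann and Romano [5] to target the k-FWER and the FDP instead. Their theory concerns orthogonal designs. For Gaussian designs they inflate the penalties heuristically, and their experiments suggest that the stricter criteria cost little power. This raises a basic question: how many relevant groups can an efficient procedure find under these criteria?

In a non-orthogonal design, the relevant groups interfere. A missed group acts as noise for the others. A discovered group can be subtracted, but only as accurately as its coefficients can be estimated. For groups of fixed size, this estimation error is negligible at the sample sizes needed for selection. For groups of size of order $\log m$ or more, it changes the answer.

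Suppose there are $n$ observations, $m$ groups of size $l$, and $s$ relevant groups with squared coefficient norms $e_1\ge\dots\ge e_s$. After the first $i$ groups are found, the effective noise level is the solution of

$$v_i=\sigma^2+\sum_{j>i}e_j+\sum_{j\le i}\frac{e_j}{1+ne_j/(lv_i)} .$$

Let $l+\Delta_k$ be the Chernoff approximation to the upper $k/m$ quantile of $\chi^2_l$. Step down the list while $ne_{i+1}\ge\Delta_sv_i$, and call the stopping index $r$. We show that, to first order, FDP control permits $r$ true discoveries, while k-FWER control permits the groups with $ne_j\ge\Delta_kv_r$.

**Table 1.** Scope of the available theory.

| Work | Design | Error control | Group size | Computational lower bound |
|---|---|---|---|---|
| g$k$-SLOPE, gF-SLOPE [1] | orthogonal | k-FWER, FDP | any | none |
| SLOPE [6] | Gaussian, $s^2\log m=o(n)$ | asymptotic FDR | 1 | none |
| Message passing [10] | Gaussian | none | 1 | none |
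| Low-degree tests [15, 16] | Gaussian | none | 1 | for detection |
| This paper | Gaussian | k-FWER, FDP | any | sharp, for selection |

The contributions are the following.

- *A valid procedure that attains the limit.* It runs in polynomial time and knows neither $s$, $\sigma$ nor the effect sizes (Theorem 1).
- *A matching lower bound.* Low-degree polynomials miss each group beyond the limit, for every tolerance from $k=1$ to $k=s$ (Theorem 2).
- *Consequences for stepdown SLOPE.* We compute the price of k-FWER control (Corollary 3) and prove that no penalty sequence makes group SLOPE optimal (Proposition 4).

## 2 Related Work

**SLOPE and grouped selection.** Kos and Bogdan [6] prove that slightly inflated SLOPE has vanishing FDR and full power for strong signals when $s^2\log m=o(n)$. Butucea et al. [7] study group selection in the sequence model, where there is no interference. Proposition 4 is related to Wainwright's sample size barrier for the Lasso [8].

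**Successive cancellation.** Finding strong signals first and subtracting them is classical, and our geometric example follows Joseph and Barron [9]. Takeuchi [10] derives the threshold of message passing for scalar signals of sublinear sparsity. Donoho, Johnstone and Montanari [12] study block shrinkage at linear sparsity. The last sum in $v_i$ is the effective interference of Tse and Hanly [11]. Our p-values are an instance of the distilled conditional randomization test [13].

**Computational lower bounds.** For scalar binary signals, exhaustive search needs fewer samples than known efficient methods [14]. Low-degree lower bounds were proved in [15, 16] for detecting whether any signal is present. Detection is easier than selection: the bound of [15] meets the known selection threshold only as $\log s/\log m\to0$. Schramm and Wein [17] introduced the cumulant bound for estimation that we use, and Sohn and Wein [18] obtained sharp thresholds in several planted matrix and graph models. The additional difficulty here is that the discovered groups remain partly unknown. Revealing their coefficients would give the wrong constant.

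## 3 Preliminaries

### 3.1 Problem Formulation

We observe $X_1,\dots,X_m\in\mathbb R^{n\times l}$ and

$$y=\sum_{j=1}^mX_j\beta_j+\sigma z_0,$$

where all entries of the $X_j$ and of $z_0$ are independent $N(0,1)$. The *energy* of group $j$ is $e_j=\|\beta_j\|^2$, and $e(A)=\sum_{j\in A}e_j$. For the analysis, label the relevant groups $S=\{1,\dots,s\}$ so that $e_1\ge\dots\ge e_s>0=e_{s+1}$. A procedure selects $R$ groups, of which $V$ are null. For fixed $\alpha,\gamma\in(0,1)$, the two criteria are

$$\mathbb P(V\ge k)\le\alpha\qquad\text{and}\qquad\mathbb P(V>\gamma R)\le\alpha .$$

Let $\Delta(t)$ be the positive root of $\Delta-l\log(1+\Delta/l)=2t$, and put $\Delta_k=\Delta(\log(m/k))$. Asymptotic statements refer to $m\to\infty$ under

$$m^a\le s\le m^{1-a},\qquad e(S)\le K\sigma^2,\qquad n\ge s\Delta_s/K,\tag{A}$$

with $a,K>0$ fixed. There is no restriction on $l$. Unnamed constants $c,C$ may depend on $a,K,\alpha,\gamma$ and a slack $\varepsilon\in(0,1)$. All $o(1)$ terms are uniform in the other parameters.

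**Lemma 1.** *For $t>0$ and $0<u\le1$,*

$$\max\{2t,2\sqrt{lt}\}\le\Delta(t)\le2t+2\sqrt{lt},\qquad u\Delta(t)\le\Delta(ut)\le\sqrt u\,\Delta(t),$$

$$ce^{-t}/(1+t)\le\mathbb P\{\chi_l^2\ge l+\Delta(t)\}\le e^{-t}.$$

*In particular, (A) gives $\Delta_s\le\Delta_k\le\Delta_s/a$ for $1\le k\le s$.*

*Proof.* Put $\phi(x)=x-\log(1+x)$, so that $l\phi(\Delta/l)=2t$. The first bounds follow from $\phi(x)\le\min\{x,x^2/2\}$ and $\phi(2x+2x^2)\ge2x^2$. The second hold because $\phi(x)/x$ increases and $\phi(x)/x^2$ decreases.

The upper tail bound is Chernoff's. By Stirling's formula, the $\chi^2_l$ density at $l+\Delta(x)$ is at least $c\sqrt l\,e^{-x}/(l+\Delta(x))$. Integrating over $t\le x\le t+1$, with $\Delta'=2(l+\Delta)/\Delta$, gives the lower bound. ∎

### 3.2 Effective Noise

For $A\subseteq S$, put $T_A=\sigma^2+e(S\setminus A)$. Let $v(A)$ be the unique positive solution of

$$F_A(v):=\frac{T_A}v+\sum_{j\in A}\frac{e_j}{v+ne_j/l}=1 .$$

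Then $\sigma^2\le v(A)\le(1+K)\sigma^2$ and

$$(1-sl/n)\,v(A)\le T_A\le v(A),\qquad v(A')\le v(A)+(1+K)\,e(A\setminus A').\tag{1}$$

For the last inequality, suppose that $v'=v(A')$ exceeds $v=v(A)$. Then

$$1\le F_A(v')+\frac{e(A\setminus A')}{v'}\le1-\sigma^2\Big(\frac1v-\frac1{v'}\Big)+\frac{e(A\setminus A')}{v'},$$

which rearranges to the claim. In particular, $v(A)$ decreases as $A$ grows.

For weights $d\in[0,\infty)^m$, define $M(d)$ and $g(d)>0$ by

$$M(d)=I+\sum_j\frac{d_j}lX_jX_j^T,\qquad g+\sum_j\frac{d_jg}{1+nd_jg/l}=1 .$$

The left side of the second equation has slope at least 1 in $g$. For $g\le1$ it is 1-Lipschitz in $d$ for the $\ell_1$ norm. With $d^A_j=e_j1\{j\in A\}/T_A$, we therefore have

$$\frac1{1+\|d\|_1}\le g(d)\le1,\qquad|g(d)-g(d')|\le\|d-d'\|_1,\qquad g(d^A)=\frac{T_A}{v(A)}.\tag{2}$$

The next lemma is a quantitative form of the Marchenko–Pastur equation.

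**Lemma 2.** *For fixed $d$ and $t>0$,*

$$\mathbb P\big\{|n^{-1}\operatorname{tr}M(d)^{-1}-g(d)|>t+C\|d\|_1/\sqrt n\big\}\le2e^{-nt^2/2}.$$

*Proof.* Let $G=n^{-1}\operatorname{tr}M^{-1}$. Changing one row of the design perturbs $M$ by a matrix of rank at most two, and hence changes $G$ by at most $2/n$. McDiarmid's inequality gives the stated concentration about $\mathbb EG$.

Write $M=I+\sum_i\delta_ix_ix_i^T$ over the columns $x_i$, so that $\sum\delta_i=\|d\|_1$. Put $q_i=n^{-1}x_i^T(M-\delta_ix_ix_i^T)^{-1}x_i$. Applying the Sherman–Morrison formula to $\operatorname{tr}(M^{-1}M)=n$ gives

$$G+\sum_i\frac{\delta_iq_i}{1+n\delta_iq_i}=1 .$$

Given the other columns, $q_i$ has variance at most $2/n$ and mean within $1/n$ of $G$. Thus $\mathbb E|q_i-\mathbb EG|\le C/\sqrt n$. So $\mathbb EG$ solves the equation for $g(d)$ up to an error $C\|d\|_1/\sqrt n$. ∎

### 3.3 Stepdown Procedure

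**Lemma 3** ([5, 19]). *Suppose each null p-value satisfies $\mathbb P(p_j\le t)\le t$ for all $t$. Under arbitrary dependence:*

*(a) The stepdown procedure with constants $k\alpha/(m-(i-k)_+)$ controls the k-FWER.*

*(b) Let $u=\alpha/(m(1+\log m))$, and let $R$ be the largest $i$ with $p_{(i)}\le(\lfloor\gamma i\rfloor+1)u$, or $0$ if there is none. Selecting the $R$ smallest p-values controls the FDP.*

*Proof.* Part (a) is Theorem 2.2 of [5]. In (b), if $V>\gamma R$, then at least $\lfloor\gamma R\rfloor+1$ null p-values are at most $(\lfloor\gamma R\rfloor+1)u$. Hence $\sum_{j\text{ null}}1\{p_j\le mu\}/\lceil p_j/u\rceil\ge1$. This sum has mean at most $mu\sum_{i\le m}1/i\le\alpha$. ∎

**Definition 1.** Put $v_i=v(\{1,\dots,i\})$. For $x>0$ and $1\le k\le s$, let

$$r(x)=\min\{i\ge0:\ ne_{i+1}<x\Delta_sv_i\},\qquad N_k(x)=\#\{j:\ ne_j\ge x\Delta_kv_{r(x)}\}.$$

**Remark 1.** We have $N_s(x)=r(x)$. Also $N_k(x)\le Kn/(x\Delta_s)$. Thus the last condition in (A) only excludes a range in which $N_k(x)/s$ vanishes.

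### 3.4 Polynomial Selectors

A *selector of degree $D$* is a vector $f=(f_1,\dots,f_m)$ of polynomials of degree at most $D$ in the design. Their coefficients may be arbitrary measurable functions of $y$. We measure false discoveries by $\mathbb E\sum_{j\text{ null}}f_j^2$, and the failure to find a relevant group $j$ by $\mathbb E(1-f_j)^2$.

For a $\{0,1\}$-valued rule, these two quantities are $\mathbb EV$ and the probability of missing $j$. A false discovery budget of order $k$ is therefore the mean-square analogue of k-FWER control. FDP control corresponds to $k=s$, because $V\le\gamma R$ implies $V\le\gamma s/(1-\gamma)$.

For a polynomial $F(\Lambda)=\sum_{\mathbf a}c_{\mathbf a}\Lambda^{\mathbf a}$, write $\|F\|_*^2=\sum_{\mathbf a}\mathbf a!\,c_{\mathbf a}^2$. Tensors carry the Euclidean norm. By symmetrization, $\|\langle\mathsf T,\Lambda^{\otimes t}\rangle\|_*^2\le t!\,\|\mathsf T\|^2$.

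**Lemma 4** ([17, Theorem 2.2], rescaled). *Let $Y=Y'+\sqrt{c_0}Z$, where $Z$ is standard Gaussian and independent of $(x,Y')$, and all moments are finite. Let $F_D$ be the part of degree at most $D$ of the formal series $\mathbb E[xe^{\langle\Lambda,Y\rangle}]/\mathbb Ee^{\langle\Lambda,Y\rangle}$. Every polynomial $f$ of degree at most $D$ satisfies*

$$|\mathbb E[xf(Y)]|\le\|F_D(\cdot/\sqrt{c_0})\|_*\,(\mathbb Ef(Y)^2)^{1/2}.$$

## 4 Methodology

### 4.1 A Procedure That Attains the Limit

Let $\bar t=\lceil2\log m\rceil$ and $\mathcal G=\{0\}\cup\{m^{-2}(1+1/\log m)^i:i=0,1,\dots\}$.

> **Algorithm 1: Selection by successive ridge cancellation**
>
> *Pilot with admission level $\theta$ and a set of barred groups.* Start from $\bar e=0\in\mathbb R^m$. For $t=0,\dots,\bar t-1$:
>
> 1. Put $\hat T=\max\{\|y\|^2/n-\sum_j\bar e_j,\ \|y\|^2/(nm)\}$. Round $\bar e_j/\hat T$ up to $d_j\in\mathcal G$, and put $M=M(d)$.
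> 2. Put $u=M^{-1}y/\|M^{-1}y\|$ and $\hat v=n\|M^{-1}y\|^2/(\operatorname{tr}M^{-1})^2$.
> 3. For each $j$ with $\bar e_j=0$, compute $Q_j=\|X_j^Tu\|^2$ and $\hat e_j=\hat v(Q_j-l)/n$. If $j$ is not barred and $Q_j\ge l+\Delta(\theta)$, *admit* it by setting $\bar e_j=\hat e_j$.
>
> *Selection.* For each $j$, run the pilots $\theta=1,\dots,\bar t$ with $j$ barred. Let $p_j$ be $\bar t^{\,2}$ times the $\chi^2_l$ upper tail probability of the largest $Q_j$ obtained. Apply Lemma 3(a) or 3(b).

Two properties drive the analysis. If $j$ is barred, then $u$ is a function of $(y,X_{-j})$. Until $j$ is admitted, barring it changes nothing.

Let $\mathcal D$ consist of the $d\in\mathcal G^m$ with $\|d\|_1\le K+1$ and at most $s/\log m$ nonzero entries outside $S$. Put $z_j=X_j\beta_j+\sigma z_0$ and $\zeta=(\log m)^{-1/4}$.

**Lemma 5.** *Assume (A) and $\sigma=1$. With probability $1-o(1)$, the following hold for all $d\in\mathcal D$, where $M=M(d)$ and $A=S\cap\operatorname{supp}d$.*

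*(i) $|\operatorname{tr}M^{-1}-ng(d)|\le\zeta n$.*

*(ii) $|\langle z_j,M^{-1}y\rangle-(1+e_j)\operatorname{tr}M^{-1}|\le\zeta n$ for all $j\in S\setminus A$.*

*(iii) For all $A_1\subseteq A$, with $\bar T=\max\{T_A,\max_{j\in A_1}e_j/d_j\}$,*

$$\|M^{-1}y\|\le\sqrt{\bar T(\operatorname{tr}M^{-1}+\zeta n)}+\sqrt{2n\,e(A\setminus A_1)}.$$

*Proof.* The number of choices of $(d,j,A_1)$ is $\exp(O(s\log\log m))=\exp(o(\zeta^2n))$. It suffices to bound each failure probability by $Ce^{-c\zeta^2n}$.

For (i), use Lemma 2. For (ii), $z_j\sim N(0,(1+e_j)I)$ is independent of $(M,y-z_j)$. Moreover $\|M^{-1}\|\le1$, and $\|y-z_j\|^2\le Cn$ except with probability $e^{-cn}$. The usual tail bounds for Gaussian linear and quadratic forms apply.

For (iii), split $y=y_1+y_2$, where $y_2=\sum_{j\in A\setminus A_1}X_j\beta_j$. A $\chi^2_n$ tail bound handles $y_2$. Rotating the groups in $A_1$ by independent Haar matrices leaves $M$ unchanged. We may therefore take

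$$y_1=\sqrt{T_A}\,g_0+\sum_{j\in A_1}\sqrt{e_j/l}\,X_jg_j .$$

Here $g_0$ is standard Gaussian and each $g_j$ is uniform on the sphere of radius $\sqrt l$, independently of each other and of the groups in $\operatorname{supp}d$.

Given those groups, $M^{-1}y_1=B\mathbf g$, where $\mathbb Ee^{\langle x,\mathbf g\rangle}\le e^{\|x\|^2/2}$ for all $x$, and $\Sigma:=BB^T\preceq\bar TM^{-1}$. For such vectors, [20] gives

$$\mathbb P\big\{\|B\mathbf g\|^2>\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2t\|\Sigma\|\big\}\le e^{-t}.$$

Take $t=\zeta^2n/16$. ∎

**Theorem 1.** *(a) For all $m\ge2$, $n$, $l$, $\beta$ and $\sigma>0$, the two versions of Algorithm 1 control the k-FWER and the FDP, respectively.*

*(b) Assume (A), and let $1\le k\le s$. The k-FWER version satisfies $\mathbb E(R-V)\ge(1-o(1))N_k(1+\varepsilon)$. The FDP version satisfies $\mathbb E(R-V)\ge N_s(1+\varepsilon)-o(s)$.*

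*Proof.* A null $X_j$ is independent of $(y,X_{-j})$. When it is barred, each $Q_j$ is therefore exactly $\chi^2_l$. The union bound makes $p_j$ valid, and Lemma 3 gives (a).

For (b), rescale so that $\sigma=1$, and put $r=r(1+\varepsilon)$. Fix $j_0\le N_k(1+\varepsilon)$. Consider the pilot that bars $j_0$ and has $\theta=\lceil(1+\varepsilon/4)\log(m/s)\rceil$. For large $m$, $\Delta(\theta)\le(1+\varepsilon/3)\Delta_s$.

Let $A_t$ be the set of relevant groups admitted before round $t$. We prove by induction, for each fixed $t$, that at the start of round $t$

$$\sum_{j=1}^m|\bar e_j-e_j1\{j\in A_t\}|=o_P(1),\qquad\#\{\text{admitted nulls}\}=o_P(s/\log m).\tag{3}$$

This is trivial for $t=0$.

*Step 1: the residual.* Assume (3), and write $A=A_t$. Then $\hat T=T_A+o_P(1)$, so $\|d-d^A\|_1=o_P(1)$. In particular, $d\in\mathcal D$ with probability $1-o(1)$. By (2) and Lemma 5(i),

$$n^{-1}\operatorname{tr}M^{-1}=T_A/v(A)+o_P(1).$$

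For fixed $\eta\in(0,1)$, take $A_1=\{j\in A:d_j\ge(1-\eta)d_j^A\}$. Then $e(A\setminus A_1)=o_P(1)$ and $\bar T\le T_A/(1-\eta)$. Since $\eta$ is arbitrary, Lemma 5(iii) gives

$$\hat v\le v(A_t)+o_P(1).\tag{4}$$

*Step 2: the scores.* For $j\in S$, consider round $t$ of the pilot that bars $j$ as well. Given $(y,X_{-j})$,

$$X_j^Tu\sim N\Big(\frac{\langle z_j,u\rangle}{1+e_j}\beta_j,\ I-\frac{\beta_j\beta_j^T}{1+e_j}\Big).$$

Let $\mu$ be the norm of this mean. The mean of $Q_j$ is within 1 of $l+\mu^2$, and its variance is at most $2l+4\mu^2$. By Lemma 1,

$$\mathbb E\big[|Q_j-l-\mu^2|\ \big|\ y,X_{-j}\big]\le1+\sqrt{2l}+2\mu=o(1)(\mu^2+\Delta_s).$$

Let $E_j$ be the event that, in this pilot, $\hat v\le2(1+K)$, $\operatorname{tr}M^{-1}\ge n/(2K+4)$, and the inequality of Lemma 5(ii) holds for $j$. This event is determined by $(y,X_{-j})$. On it, $\mu^2=(1+O(\zeta))ne_j/\hat v$. Hence

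$$\mathbb E\big[|\hat e_j-e_j|1_{E_j}\big]\le o(1)(e_j+\Delta_s/n).\tag{5}$$

If $j\notin A_t$, the two pilots have the same state in round $t$. By Step 1 and Lemma 5, with probability $1-o(1)$ the events $E_j$ hold for all such $j$. Summing (5) and using (A), we obtain for the original pilot

$$\sum_{j\in S\setminus A_t}|\hat e_j-e_j|=o_P(1).\tag{6}$$

The same comparison shows that the score of a null group not yet admitted agrees with a $\chi^2_l$ variable. The expected number of nulls admitted in round $t$ is thus at most $me^{-\theta}\le sm^{-a\varepsilon/4}$. With probability $1-o(1)$, each of them has $Q_j-l\le\Delta(2\log m)\le C\Delta_s$. Their estimates therefore sum to $o_P(1)$. Together with (6), this proves (3) for $t+1$.

*Step 3: progress.* Suppose first that $e_{j_0}\le1/\log m$. Let

$$i=\#\{j:ne_j\ge(1+\varepsilon/2)\Delta_sv(A_t)\}.$$

By (4), with probability $1-o(1)$, every $j\le i$ outside $A_{t+1}\cup\{j_0\}$ has $\hat e_j\le(1-c)e_j$. By (6), these groups have total energy $o_P(1)$. Thus (1) gives $v(A_{t+1})\le v_i+o_P(1)$.

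If $i\ge r$, then $v_i\le v_r$. Otherwise,

$$(1+\varepsilon)\Delta_sv_i\le ne_{i+1}<(1+\varepsilon/2)\Delta_sv(A_t).$$

Consequently,

$$v(A_{t+1})\le\max\Big\{v_r,\ \frac{1+\varepsilon/2}{1+\varepsilon}v(A_t)\Big\}+o_P(1).$$

Since $1\le v_r\le v_0\le1+K$, after a bounded number of rounds we have $\hat v\le v_r+o_P(1)$.

*Step 4: selection.* Because $e_{j_0}\ge\Delta_s/n$, (5) gives $\hat e_{j_0}=(1+o_P(1))e_{j_0}$. In the round just found, it follows that $Q_{j_0}-l\ge(1+\varepsilon/2)\Delta_k$ with probability $1-o(1)$. If instead $e_{j_0}>1/\log m$, this already holds in round $0$, since $ne_{j_0}/\Delta_k\to\infty$. In both cases Lemma 1 gives

$$\mathbb P\{p_{j_0}\le(k/m)\,m^{-a\varepsilon/3}\}=1-o(1).\tag{7}$$

The k-FWER version selects every group with $p_j\le k\alpha/m$, which proves its bound.

For the FDP version, take $k=s$. We may assume that $N=N_s(1+\varepsilon)\ge s/\log m$. With probability $1-o(1)$, at least $N/2$ groups satisfy the event in (7). The bound in that event is below the critical constant of rank $\lceil N/2\rceil$, so every group satisfying it is selected. ∎

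### 4.2 The Matching Lower Bound

The first lemma says that polynomials learn almost nothing from a covariance spike whose location is still uncertain.

**Lemma 6.** *Let $w=\sum_ib_i\omega_i$, where $0<b_i\le b_*$ and $\sum b_i^2=1-c_0<1$. The $\omega_i$ are independent unit vectors. Each is supported on one random group $J_i\in\mathcal B_i$, and the blocks $\mathcal B_i$ are disjoint. Put $\pi_{ij}=\mathbb P(J_i=j)$ and $\bar\pi_i=\sum_j\pi_{ij}^2$. Assume that for some $\kappa\le1$,*

$$\|\mathbb E[\omega_i^{\otimes t}\mid J_i=j]\|^2\le\kappa^t\qquad(1\le t\le D,\ \pi_{ij}>0).\tag{8}$$

*Given $w$, let $Y$ be a Gaussian matrix with at most $n$ rows, mean $hw^T$ and covariance $I-P\otimes ww^T$. Here $h$ and $0\preceq P\preceq I$ are fixed. Fix $i_0$ and $j$, and set*

$$x=1\{J_{i_0}=j\},\qquad\delta=\sum_{i\ne i_0}b_i^2\bar\pi_i,\qquad\Gamma=b_*^2\big(\|h\|^2+n\kappa^2(\delta+b_*^2)\big).$$

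*Every polynomial $f$ of degree at most $D$ satisfies*

$$|\mathbb E[xf(Y)]|\le\pi_{i_0j}\exp\big(32D^4\sqrt\Gamma/c_0\big)\,(\mathbb Ef(Y)^2)^{1/2}.$$

*Proof.* The conditional covariance is at least $c_0I$, so Lemma 4 applies. Its series is

$$\frac{\mathbb E[xe^{Q}]}{\mathbb Ee^{Q}}=\sum_{p\ge0}\frac1{p!}\operatorname{cum}(x,\underbrace{Q,\dots,Q}_{p}),\qquad Q=h^T\Lambda w-\tfrac12(\Lambda w)^TP(\Lambda w).$$

The term $p=0$ equals $\pi:=\pi_{i_0j}$. For $p\ge1$, choose the linear or quadratic part of each copy of $Q$. Suppose there are $p_1$ linear and $p_2$ quadratic factors, with total degree $\bar p=p_1+2p_2\le D$.

Up to a reordering of indices, the resulting term is $\langle\mathsf A\otimes\mathsf K,\Lambda^{\otimes\bar p}\rangle$. Here $\|\mathsf A\|^2\le\|h\|^{2p_1}n^{p_2}$, and $\mathsf K$ is the joint cumulant tensor of $x$, $p_1$ copies of $w$ and $p_2$ copies of $w\otimes w$.

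Expand each of the $\bar p$ occurrences of $w$ over the blocks. Distinct assignments of blocks give orthogonal tensors. For a given assignment, form a graph on $i_0$ and the blocks used, with one edge for each quadratic factor. By independence, the cumulant vanishes unless this graph is connected. Hence the set $\mathcal I$ of blocks used, other than $i_0$, has size $q\le p_2$.

Write the cumulant as a sum of products of moments, indexed by the partitions of its $p+1$ arguments. The absolute coefficients sum to at most $(p+1)^{p+1}\le(2D)^{2p}$. Each moment factors over the blocks. Since distinct groups are orthogonal, (8) gives

$$\|\mathbb E\omega_i^{\otimes t}\|^2\le\bar\pi_i\kappa^t\quad(t\ge1),\qquad\|\mathbb E[x\,\omega_{i_0}^{\otimes t}]\|^2\le\pi^2\kappa^t\quad(t\ge0).$$

Apart from the factors $b_i$, each product of moments therefore has squared norm at most $\pi^2\kappa^{\bar p}\prod_{i\in\mathcal I}\bar\pi_i$. The factors $b_i$ contribute at most $b_*^{2(\bar p-q)}\prod_{i\in\mathcal I}b_i^2$. For each $\mathcal I$ there are at most $(q+1)^{\bar p}\le(2D)^{2p}$ assignments. Summing,

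$$\|\mathsf K\|^2\le\pi^2(2D)^{6p}\kappa^{\bar p}\sum_{q=0}^{p_2}\delta^qb_*^{2(\bar p-q)}\le\pi^2(2D)^{6p}b_*^{2p}\big(\kappa^2(\delta+b_*^2)\big)^{p_2}.$$

After rescaling by $\sqrt{c_0}$, the $\|\cdot\|_*$ norm of the term is at most

$$(\bar p!\,c_0^{-\bar p})^{1/2}\|\mathsf A\|\|\mathsf K\|\le\pi\big(16D^4\sqrt\Gamma/c_0\big)^p.$$

Sum over the $2^p$ choices, divide by $p!$, and sum over $p$. ∎

The second lemma will transfer this bound to a weakly dependent posterior.

**Lemma 7.** *Let the $\omega_i$ be independent. Let $O=\sum_io_i(\omega_i)$, where $\mathbb Eo_i=0$ and $\sum\|o_i\|_\infty^2\le\eta^2$. If $F$ is a sum of square-integrable functions, each depending on at most $D$ of the $\omega_i$, then $\mathbb E[|O|F^2]\le2\eta\sqrt{D+1}\,\mathbb EF^2$.*

*Proof.* Put $G=OF$, and let $\mathbb E_i$ average over $\omega_i$. Then

$$\mathbb E[o_iFG]=\mathbb E[o_i(F-\mathbb E_iF)G]+\mathbb E[o_i(\mathbb E_iF)(G-\mathbb E_iG)].$$

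The Hoeffding decomposition gives $\sum_i\|F-\mathbb E_iF\|_2^2\le D\|F\|_2^2$, and the same bound for $G$ with $D+1$. Summing over $i$ and using Cauchy–Schwarz yields $\|G\|_2^2\le2\eta\sqrt{D+1}\|F\|_2\|G\|_2$. Finally, $\mathbb E[|O|F^2]\le\|G\|_2\|F\|_2$. ∎

To state the lower bound, we place the given energies at random. Under the prior $\Pi$, the positions $J_1,\dots,J_s$ are distinct and uniformly distributed, and $\beta_{J_i}=\sqrt{e_i/l}\,g_i$ with independent $g_i$. Each $g_i$ is standard Gaussian if $l>\sqrt{\log m}$, and uniform on the sphere of radius $\sqrt l$ otherwise. The realized energies $\tilde e_i=\|\beta_{J_i}\|^2$ satisfy $\mathbb E(\tilde e_i/e_i-1)^2\le2/\sqrt{\log m}$.

**Theorem 2.** *Assume (A), and draw $\beta$ from $\Pi$. There is $c_*=c_*(a,\varepsilon)>0$ with the following property. Let $1\le k\le s$, and let $f$ be any selector of degree at most $m^{c_*}$ with $\mathbb E\sum_{j\text{ null}}f_j^2\le km^{c_*}$. Then, uniformly over $i>N_k(1-\varepsilon)$,*

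$$\mathbb E(1-f_{J_i})^2\ge1-o(1).$$

Thus, on every group beyond the limit, $f$ does asymptotically no better than selecting nothing.

*Proof.* Put $c_1=a\varepsilon^2/300$, $c_*=c_1/20$, $D=\lceil m^{c_*}\rceil$ and $r=r(1-\varepsilon)$. Fix a target $i_0>N_k(1-\varepsilon)$. Set $k_{i_0}=k$, and $k_i=s$ for other $i$. For every $i$ in $U_0=\{r+1,\dots,s\}\cup\{i_0\}$,

$$ne_i<(1-\varepsilon)\Delta_{k_i}v_r.\tag{9}$$

Let $H=\{1,\dots,s\}\setminus U_0$. Then $v(H)\ge v_r$.

*Step 1: reveal the strong groups.* Reveal $y$ and the energies $\tilde e_i$ for $i\in U_0$. Let

$$U=\{i\in U_0:\tilde e_i\le(1+\varepsilon/4)e_i\},\qquad T=\sigma^2+\sum_{i\in U}\tilde e_i .$$

With probability $1-o(1)$ we have $i_0\in U$. Also $T=T_H+o_P(\sigma^2)$.

Reveal the positions and design matrices of all relevant groups outside $U$. Reveal the coefficients of those in $U_0\setminus U$. Reveal the coefficients of those in $H$ only if $l\le\sqrt{\log m}$. Let $\tilde y$ be $y$ minus the known contributions.

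Among the remaining positions, choose uniformly random disjoint blocks $\mathcal B_i$, $i\in U$. The target's block has size $\lfloor m/4\rfloor$, and the others have size $\lfloor m/(4s)\rfloor$. By symmetry, we may generate each $J_i$ uniformly in its block and reveal the blocks.

Let $Y$ contain all unrevealed columns. Their coefficient vector is $\sqrt T\,w$, where $w=\sum_{i\in U}b_i\omega_i$ and $b_i^2=\tilde e_i/T$. The $\omega_i$ are independent, with uniform position and direction. By (9) and (A),

$$b_*^2:=\max_ib_i^2\le C\Delta_1/n\le C/s,\qquad c_0:=1-\|w\|^2=\sigma^2/T\ge c.$$

*Step 2: average over the unknown strong coefficients.* The vector $z=Yw+\sigma z_0/\sqrt T$ is standard Gaussian and independent of $w$. Gaussian conditioning gives

$$Y=zw^T+G(I-ww^T)^{1/2},$$

where $G$ is a standard Gaussian matrix independent of $z$, $w$ and everything revealed.

If $l>\sqrt{\log m}$, put $M=I+\sum_{i\in H}e_i(lT)^{-1}X_{J_i}X_{J_i}^T$. Otherwise put $M=I$. Given the revealed data,

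$$z\sim N(\hat z,\ I-M^{-1}),\qquad\hat z=M^{-1}\tilde y/\sqrt T .$$

Put $u=\hat z/\|\hat z\|$, and reveal $\rho=\langle z,u\rangle$. Let $\mathcal F_0$ denote all the information revealed so far.

Given $M$, the vector $\hat z$ is $N(0,M^{-1})$. Also $\rho=\|\hat z\|+O_P(1)$. Hence $\rho^2=\operatorname{tr}M^{-1}+O_P(\sqrt n)$. Lemma 2 and (2) now give

$$\rho^2/T=(1+o_P(1))\,n/v(H).$$

When $l\le\sqrt{\log m}$, the same conclusion follows from (1), since $sl=o(n)$.

Write $\perp$ for components orthogonal to $u$. Given $\mathcal F_0$, we have $z_\perp\sim N(h,I-P)$ for some $0\preceq P\preceq I$. With $\Sigma=I-M^{-1}$, the conditioning formula gives $\mathbb E\|h\|^2\le\mathbb E[u^T\Sigma^2u/u^T\Sigma u]\le1$, where $h$ and the ratio are zero if $\Sigma u=0$.

Put $\mu_i=\rho b_i$. From now on, condition on an outcome of $\mathcal F_0$ for which

$$i_0\in U,\qquad\rho>0,\qquad\|h\|^2\le\log m,\qquad\mu_i^2\le(1-\varepsilon/2)\Delta_{k_i}\quad(i\in U).$$

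By (9), these outcomes have probability $1-o(1)$. Given $w$, the remaining data consist of the independent parts

$$\xi=Y^Tu\sim N(\rho w,I-ww^T),\qquad Y_\perp=z_\perp w^T+G_\perp(I-ww^T)^{1/2}.\tag{10}$$

The second has the conditional law required by Lemma 6.

*Step 3: make the blocks independent.* Let $\mathbb P^\circ$ be the law obtained by changing the covariance of $\xi$ in (10) to $I$. Put $t_i=\langle\omega_i,\xi\rangle-\mu_i$ and $W=\sum b_it_i$. Then

$$\frac{d\mathbb P}{d\mathbb P^\circ}=\psi(W),\qquad\psi(x)=c_0^{-1/2}e^{-x^2/(2c_0)}.$$

Both $\psi$ and its derivative are bounded by $C$.

Set $\eta=m^{-c_1}$. Let $\mathcal F$ be generated by $\mathcal F_0$, $\xi$ and the bins $\lfloor t_i/\eta\rfloor$. Under $\mathbb P^\circ$, the $\omega_i$ are independent given $\mathcal F$, because the prior, the likelihood and the bin constraints all factor. Moreover, $O=W-\mathbb E^\circ[W\mid\mathcal F]$ satisfies the hypothesis of Lemma 7 conditionally on $\mathcal F$.

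*Step 4: the positions remain uncertain.* Put $\pi_{ij}=\mathbb P^\circ(J_i=j\mid\mathcal F)$. Let $\nu_{i_0}=k$, and $\nu_i=1$ otherwise. Call $j\in\mathcal B_i$ *heavy* if $\pi_{ij}>m^{-c_1}/\nu_i$. We claim that, for large $m$,

$$\mathbb P^\circ(J_i\text{ is heavy})\le m^{-c_1}.\tag{11}$$

Under $\mathbb P^\circ$, $t_i$ is standard Gaussian. Except with probability $2m^{-2}$, we have $|t_i|\le2\sqrt{\log m}$, which leaves at most $m^{2c_1}$ possible bins. For each bin, the heavy set is a function of $\xi$ with at most $\nu_im^{c_1}$ elements. The union of these sets is a list, determined by $\xi$, of size at most $\nu_im^{3c_1}$.

Given $\xi$ alone, the posterior probability of position $j$ increases with $\|\xi_j\|$. The list most likely to contain $J_i$ therefore consists of the largest norms. Consider the level

$$l+\Delta\big((1-\varepsilon/4)\log(m/k_i)\big)\ \ge\ l+(1-\varepsilon/4)\Delta_{k_i}.$$

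The block contains at least $\nu_im/(8k_i)$ null groups. By Lemma 1, the number whose squared norms exceed this level is binomial with mean at least $c\nu_im^{a\varepsilon/4}/\log m$. It exceeds the list size except with probability $e^{-m^c}$.

The true group has $\|\xi_{J_i}\|^2=\|g\|^2+2\mu_it_i+\mu_i^2$, with $g$ standard Gaussian. It reaches the level only if $\|g\|^2-l$ or $2\mu_it_i$ is at least $\varepsilon\Delta_{k_i}/8$. By Lemma 1 and the Gaussian tail bound, this has probability at most $2m^{-a\varepsilon^2/256}$. This proves (11).

It follows that $\mathbb E^\circ\bar\pi_i\le2m^{-c_1}$. Hence $\delta\le m^{-c_1/2}$ with $\mathbb P^\circ$-probability $1-o(1)$.

*Step 5: the directions.* We verify (8), conditionally on $\mathcal F$, with $\kappa=\min\{1,C\sqrt{D/l}\}$. Only $l>D$ needs proof. With $\mathbb P^\circ$-probability $1-o(1)$, all $\|\xi_j\|^2\ge l/2$ and all revealed intervals for the $t_i$ lie within $\pm3\sqrt{\log m}$.

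Given $\mathcal F$ and $J_i=j$, the law of $\omega_i$ is invariant under rotations fixing $\xi_j$. Its squared component along $\xi_j$ is at most $C\Delta_1/l\le C\sqrt{D/l}$. The inner product of two independent uniform unit vectors in $\mathbb R^{l-1}$ has $L^t$ norm at most $\sqrt{t/(l-1)}$. For a conditionally independent copy $\omega_i'$, we thus have $\mathbb E^\circ\langle\omega_i,\omega_i'\rangle^t\le\kappa^t$ for $t\le D$. This is (8).

By Lemma 1, $nb_*^2\kappa^2\le C\Delta_1\min\{1,D/l\}\le CD$. Therefore $\Gamma\le CDm^{-c_1/2}$ and $D^4\sqrt\Gamma\to0$. Let $E\in\mathcal F$ be the event on which the bounds of Steps 4 and 5 hold.

*Step 6: the loss.* Put $x_j=1\{J_{i_0}=j\}$ and $\tau=m^{-c_1/2}/k$. Define

$$\mathcal L=\sum_{j\in\mathcal B_{i_0}\text{ not heavy}}\big[x_j(1-f_j)^2+\tau(1-x_j)f_j^2\big].$$

Given $\mathcal F$, each $f_j$ is a polynomial of degree at most $D$ in $Y_\perp$. On $E$, Lemma 6 gives

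$$|\mathbb E^\circ[x_jf_j\mid\mathcal F]|\le2\pi_{i_0j}\,\mathbb E^\circ[f_j^2\mid\mathcal F]^{1/2}.$$

The $j$th summand of $\mathcal L$ is at least $x_j-2x_jf_j+\tau f_j^2$. Its conditional mean is therefore at least $\pi_{i_0j}-4\pi_{i_0j}^2/\tau$. Thus

$$\mathbb E^\circ[\mathcal L\mid\mathcal F]\ge Z:=1_E\,(1-4m^{-c_1/2})\,\mathbb P^\circ(J_{i_0}\text{ is not heavy}\mid\mathcal F).$$

For large $m$ we have $0\le Z\le1$, and (11) gives $\mathbb E^\circ(1-Z)=o(1)$. Since $\psi\le C$, also $\mathbb E(1-Z)=o(1)$.

It remains to return to $\mathbb P$. As $\|w\|$ is fixed, $(I-ww^T)^{1/2}$ is $I$ minus a constant multiple of $ww^T$. Given $(\mathcal F,z_\perp,G_\perp)$, representation (10) makes $\mathcal L$ a sum of squares to which Lemma 7 applies with degree $2D+1$. With $\psi_0=\psi(\mathbb E^\circ[W\mid\mathcal F])$, we have $|\psi(W)-\psi_0|\le C|O|$. Hence

$$\mathbb E^\circ[\psi(W)\mathcal L\mid\mathcal F]\ge(\psi_0-C\eta\sqrt D)_+\,\mathbb E^\circ[\mathcal L\mid\mathcal F]\ge\psi_0Z-C\eta\sqrt D .$$

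Since $\mathbb E^\circ|O|\le\eta$, this yields $\mathbb E\mathcal L\ge\mathbb EZ-C\eta\sqrt D=1-o(1)$.

Finally, $\mathcal L\le(1-f_{J_{i_0}})^2+\tau\sum_{j\text{ null}}f_j^2$. Average over $\mathcal F_0$ and use $\tau km^{c_*}\to0$. ∎

**Remark 2.** Theorem 1(b) also holds under $\Pi$, with error $o(s)$, so the two bounds concern the same problem. To see this, let $\tilde v$ be the final noise level in Definition 1 for the realized energies, with $x=1+\varepsilon/4$. Let $i=\#\{j:ne_j\ge(1+\varepsilon/2)\Delta_s\tilde v\}$. Since $\sum|\tilde e_j-e_j|=o_P(\sigma^2)$, that stepdown passes the first $i$ groups, apart from some of total energy $o_P(\sigma^2)$. The argument for (1) gives $\tilde v\le v_i+o_P(\sigma^2)$. As in Step 3 of Theorem 1, this forces $i\ge r(1+\varepsilon)$ with probability $1-o(1)$. Now apply Theorem 1 to the realized energies, with slack $\varepsilon/4$.

## 5 Consequences

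### 5.1 The Price of k-FWER Control

**Corollary 3.** *Assume (A) with equal energies, and put $\mathrm{snr}=e(S)/\sigma^2$. Define*

$$n_k=s\max\Big\{\Delta_s\Big(1+\frac1{\mathrm{snr}}\Big),\ \Delta_k\Big(\frac l{l+\Delta_k}+\frac1{\mathrm{snr}}\Big)\Big\}.$$

*If $n\ge(1+\varepsilon)n_k$, Algorithm 1 controls the k-FWER and finds a fraction $1-o(1)$ of the relevant groups in expectation. If $n<(1-\varepsilon)n_k$, the conclusion of Theorem 2 holds for every relevant group. The corresponding threshold for FDP control is $n_s$.*

*Proof.* We have $r(x)=s$ if $ne_1\ge x\Delta_sv_0$. Otherwise $r(x)=N_k(x)=0$. In the first case, $N_k(x)$ equals $s$ if $F_S(ne_1/(x\Delta_k))\le1$, and $0$ otherwise. Together, the two conditions say that $n$ is at least the displayed expression with each $\Delta$ replaced by $x\Delta$. That expression is at most $xn_k$ for $x>1$ and at least $xn_k$ for $x<1$. ∎

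**Remark 3.** The price $n_k/n_s$ depends sharply on the group size:

$$\frac{n_k}{n_s}\sim\max\Big\{1,\frac{\log(m/k)}{(1+\mathrm{snr})\log(m/s)}\Big\}\quad(l\ll\log m),\qquad\frac{n_k}{n_s}\sim\sqrt{\frac{\log(m/k)}{\log(m/s)}}\quad(l\gg\log m).$$

For small groups, even familywise control is free to first order once $\mathrm{snr}\ge\log s/\log(m/s)$. For large groups it is never free. The cause is the term $l/(l+\Delta_k)$, which perfect cancellation would remove. On the other hand, $n_k=o(sl)$ when $l\gg\log m$ and $\mathrm{snr}$ is fixed. Large groups can thus be selected from far fewer observations than there are nonzero coefficients.

### 5.2 Comparison with Group SLOPE

With equal group weights, g-SLOPE, g$k$-SLOPE and gF-SLOPE all minimize

$$\tfrac12\Big\|y-\sum_jX_jb_j\Big\|^2+\sum_i\lambda_i\|Xb\|_{(i)},$$

where $\|Xb\|_{(i)}$ is the $i$th largest of the norms $\|X_jb_j\|$. They differ only in the sequence $\lambda_1\ge\dots\ge\lambda_m\ge0$.

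**Proposition 4.** *Assume (A) and $l=o(\log m)$, and fix $C'$. With probability $1-o(1)$, simultaneously for all sequences $\lambda$, every solution with $R\le C's$ has $R-V\le(1+o(1))\,n/\Delta_s$.*

*Proof.* We may assume $n\le s\Delta_s$. Here $\Delta_s\sim2\log(m/s)$ and $sl=o(n)$. Hence, with probability $1-o(1)$, $\|X_S\|_{\rm op}^2\le(1+o(1))n$ and $\max_j\|X_j^TX_j/n-I\|_{\rm op}=o(1)$.

Fix $\varepsilon\in(0,1)$ and a unit vector $u$. The number of groups whose first column has squared inner product at least $(1-\varepsilon)\Delta_s$ with $u$ is binomial, with mean at least $sm^{a\varepsilon/2}$ for large $m$. A $1/n$-net of the sphere has $\exp(O(s\log^2m))$ points. By Chernoff's bound, with probability $1-o(1)$, every unit $u$ has more than $C's$ groups with $\|X_j^Tu\|^2\ge(1-2\varepsilon)\Delta_s$.

Take $u$ to be the normalized residual, which is almost surely nonzero because $Rl<n$. Shrinking a selected group shows that the projection of the residual on its span has norm at least $\lambda_R$. Activating an unselected group shows that the corresponding norm is at most $\lambda_{R+1}$.

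Some unselected group has $\|X_j^Tu\|^2\ge(1-2\varepsilon)\Delta_s$. Every selected group therefore has $\|X_j^Tu\|^2\ge(1-3\varepsilon)\Delta_s$. It follows that

$$(R-V)(1-3\varepsilon)\Delta_s\le\|X_S^Tu\|^2\le(1+o(1))n,$$

and $\varepsilon$ is arbitrary. ∎

**Remark 4.** The loss can be arbitrarily large. Fix $B>1$, take $n=\lceil s\Delta_s/B\rceil$, and define the energies by

$$e_i=\frac{2\Delta_1}n\Big(\sigma^2+\sum_{j\ge i}e_j\Big).$$

Then $\sigma^2+e(S)=\sigma^2(1-2\Delta_1/n)^{-s}$ is a bounded multiple of $\sigma^2$, so (A) holds for a suitable $K$. By (1), $N_1(3/2)=s$ for large $m$. Algorithm 1 therefore controls the familywise error rate with power tending to one. In contrast, every group SLOPE fit with $V\le\gamma R$ or $V<k\le s$ finds at most a fraction $1/B+o(1)$ of the relevant groups. This includes fits with Gaussian-corrected or Monte Carlo-corrected sequences.

## 6 Conclusion

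For Gaussian designs, one stepdown rule describes both the power that a valid polynomial-time procedure attains and the power that low-degree polynomials cannot exceed. It covers all group sizes, all effect profiles, and every tolerance from familywise to FDP control.

The error control holds in finite samples. The power statements are first-order asymptotics for independent groups of a common size and bounded signal-to-noise ratio, and we report no simulations. Theorem 2 is unconditional for polynomial selectors under a mean-square budget. For general efficient algorithms it is evidence rather than proof, and we have not shown that Algorithm 1 itself has a low-degree approximation.

## References

1. X. Zhang, J. Liang, X. Liu, H. Chen, B. Song. Beyond false discovery rate: a stepdown group SLOPE approach for grouped variable selection. arXiv:2603.00955, 2026.
2. J. Liang, H. Chen, X. Zhang, W. Li, X. Tang. Stepdown SLOPE for controlled feature selection. arXiv:2302.10610, 2023.
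3. M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
4. D. Brzyski, A. Gossmann, W. Su, M. Bogdan. Group SLOPE: adaptive selection of groups of predictors. *J. Amer. Statist. Assoc.*, 2019.
5. E. Lehmann, J. Romano. Generalizations of the familywise error rate. *Ann. Statist.*, 2005.
6. M. Kos, M. Bogdan. On the asymptotic properties of SLOPE. arXiv:1908.08791.
7. C. Butucea, E. Mammen, M. Ndaoud, A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.
8. M. Wainwright. Sharp thresholds for high-dimensional and noisy recovery of sparsity. arXiv:math/0605740.
9. A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inf. Theory*, 2014.
10. K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.
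11. D. Tse, S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory*, 1999.
12. D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.
13. M. Liu, E. Katsevich, L. Janson, A. Ramdas. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 2022.
14. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
15. A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.
16. G. Arpino, R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
17. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
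18. Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
19. G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.*, 1983.
20. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
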